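# The Reversal Capacity of Modular Sign Compensation: An Asymptotically Exact Threshold for Vector Schedulers with Dissipative Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how often the actuators of a MIMO system may reverse before a sampled sign-compensation layer loses stability. The layer does not know the plant and changes only the signs of the $m$ nominal inputs. The nominal loop satisfies $\dot V\le -W$, each correctly signed channel is dissipative, and the channels together dissipate at most $cW$, with $c>1$. The dynamics are regular on the scale of a sampling period and may react to past inputs. For vector schedulers, which draw the signs independently with biases computed arbitrarily from the past, the critical number of reversals per period is $(C+o(1))/m$ as $m\to\infty$, where
$$
C=\max_{a<z<1}\frac{(z-a)^2}{4(1-a^2)\,z\operatorname{artanh}z},\qquad a=1-\frac1c .
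$$
Below this threshold, an explicit scheduler with $m$ bounded variables stabilizes every admissible plant. Above it, every vector scheduler fails on some scalar linear plant. If the dissipativity or independence restriction is removed, the critical rate is still of order $1/m$.

**Keywords:** Unknown control direction; switching controllers; randomized control; limits of feedback; MIMO systems.

## 1. Introduction

When an actuator reverses, the feedback passing through it starts to work against the design. An adaptive layer can repair the sign, but only after inferring from the response which actuator is responsible. If reversals keep occurring, the layer must learn signs as fast as they change. How fast this can be done is a basic question about control with unknown direction.

For a constant direction, stabilizability goes back to Nussbaum [1]. Extensions to time-varying coefficients [2] and switching designs for several unknown directions [3, 4] establish convergence, but do not determine a critical reversal rate. Extremum seeking [5, 6] handles directions that change sign, at the price of replacing the nominal input by an oscillatory one.

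Gutiérrez-Oribio and Stefanou [7] proposed a layer that keeps a given nominal controller and changes only the signs of its outputs. Their scalar scheduler has a guarantee on long constant-sign intervals, but cycles through $2^m$ patterns. Their vector scheduler has linear complexity, but its guarantee is conditional on reaching a correct pattern. Persistent reversals are covered only when the mismatch constant $c_M$ is below $1/2$, in which case every pattern is stabilizing. They leave open the design of coordinated vector schedulers of near-linear complexity, and the prevention of overflow in the auxiliary variables.

Another line of work treats controller selection as online learning [8, 9], with bounds that depend on the number of candidates or on a graph over them. Sign patterns have more structure, because $\dot V$ is affine in the pattern. The closest earlier results therefore concern linear bandits on the hypercube, whose static regret is known up to constant factors [10, 11]. Switching regret on $\ell_p$ balls is studied in [12]. These bounds suggest a tolerable rate of order $1/m$, but do not locate a threshold. Exact limits of feedback are known for other uncertainties, including Lipschitz nonlinearities [13] and hidden Markov jumps [14].

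The contribution of this paper is such a limit for sign reversals. Under Assumptions 1–3 below, for large $m$ and sufficiently fast sampling, it is shown that: (i) a vector scheduler with $m$ bounded variables and $O(m)$ operations per sample tolerates $(1-\delta)C/m$ reversals per period; (ii) no vector scheduler tolerates $(1+\delta)C/m$ against plants that react to past inputs; and (iii) the first scheduler can be made to stop switching when the reversals stop. The same formula gives the threshold for retaining any prescribed fraction of the nominal decay. The order $1/m$ remains achievable without channelwise dissipativity, and no sampled scheduler can improve it.

The scheduler combines known ingredients: entropic mirror descent on the cube [11], a score-function gradient estimate with a baseline [15], and projection for tracking [16]. The main new elements are the constant $C$ and the converse. The converse builds a plant that makes the uncertainty about each sign perform a reflected diffusion, and reverses a sign only when it is almost known. Its analysis uses Yau's relative entropy method [17].

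## 2. Problem statement

Consider the system
$$
\dot x=f(x,t)+\sum_{i=1}^m g_i(x,t)s_i(t)u_i,\qquad u_i=N_i\,q_i(x). \tag{1}
$$
Here $x\in\mathbb R^n$ collects the plant and controller states, $x(0)\neq0$, and $q$ is the nominal control. The signs $s(t)\in\{-1,1\}^m$ are piecewise constant and right-continuous. The scheduler chooses the pattern $N\in\{-1,1\}^m$ without knowing $f$, $g_i$ or $s$.

Let $V\in C^1$ be positive definite and radially unbounded, and let $W$ be continuous and positive definite. Both are known. Define
$$
\chi_0=\nabla V^\top\Big(f+\sum_i g_iq_i\Big),\qquad \chi_i=-\nabla V^\top g_iq_i .
$$
Along (1),
$$
\dot V=\chi(x,t,N):=\chi_0+\sum_{i=1}^m(1-s_iN_i)\chi_i . \tag{2}
$$

**Assumption 1.** *For a known $c>0$, one has $\chi_0\le -W$ and $\sum_{i=1}^m|\chi_i|\le cW$.*

**Assumption 2.** *Each correctly signed channel is dissipative: $\chi_i\ge0$ for $i=1,\dots,m$.*

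The pattern is held constant on each period $[t_k,t_{k+1})$, where
$$
t_0=0,\qquad t_{k+1}=t_k+h\,V(x_k)/W(x_k),\qquad x_k=x(t_k).
$$
Thus $h>0$ is the nominal decrement of $\ln V$ per period. Sampling is periodic when $W$ is proportional to $V$.

**Assumption 3.** *For every period and every pattern, the solution exists and does not vanish on $[t_k,t_{k+1}]$. On that interval, for a known $L\ge0$,*
$$
\left|\ln\frac{V(x(t))}{V(x_k)}-\int_{t_k}^t\frac{\chi(x_k,t',N)}{V(x_k)}\,dt'\right|\le Lh^2 .
$$

**Remark 1.** Assumptions 1 and 3 of [7] imply Assumption 1 with $c=c_M$. Assumption 2 is additional. It holds for damping controllers $q_i=-k_i(x)\nabla V^\top g_i$ with $k_i\ge0$, and for their saturations.

Assumption 3 is also additional. It holds for small $h$ if $V,W$ are quadratic and the closed-loop field vanishes at the origin and is globally Lipschitz in $x$, uniformly in $t$ and $N$. Indeed, a period then has length $O(h)$, the state moves by $O(h\|x_k\|)$, and $\chi/V$ has Lipschitz constant $O(1/\|x_k\|)$ near $x_k$. General discontinuous controllers are not covered.

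The plant may be *reactive*. On period $k$, the functions $f,g_i,s$ may be random and may depend on everything that happened before $t_k$, but not on the coins tossed by the scheduler at $t_k$. The number of individual sign reversals in $(0,t_k]$ is denoted by $R_k$.

A *vector scheduler* computes at each $t_k$ a bias $\theta\in[-1,1]^m$, as an arbitrary measurable function of the past trajectory and patterns. It then draws the $N_i$ independently with means $\theta_i$. Memory and computation are unrestricted. Every deterministic rule that switches at the sampling instants belongs to this class.

Fix $\lambda\in[0,1)$ with $c>1-\lambda$. The objective is to retain the fraction $\lambda$ of the nominal decay:
$$
\limsup_{k\to\infty}\frac{1}{hk}\ln V(x_k)<-\lambda\qquad\text{almost surely.} \tag{3}
$$
The case $\lambda=0$ is stabilization.

## 3. Switching sign compensation control design

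Set $a=1-(1-\lambda)/c\in(0,1)$ and
$$
C=\max_{a<z<1}\frac{(z-a)^2}{4(1-a^2)\,z\operatorname{artanh}z}. \tag{4}
$$
The quotient tends to zero at both endpoints. From now on, $z$ denotes a maximizer and $\Theta=\operatorname{artanh}z$. Differentiating the logarithm of the quotient gives
$$
\frac{z}{z-a}=\frac12+\frac{z}{2(1-z^2)\Theta}. \tag{5}
$$
Define also
$$
\rho=\frac{1-a}{2},\qquad r=\frac{1-z}{2},\qquad \Gamma=\frac{\rho-r}{2},\qquad \gamma=\frac{\rho-r}{\rho(1-\rho)} .
$$
These constants satisfy
$$
2c\rho=1-\lambda,\qquad \frac{2z\Theta}{\gamma}=\frac{\Gamma}{C}. \tag{6}
$$
A tolerance $\delta\in(0,1)$ is fixed. The letter $K$ denotes constants that depend only on $(c,\lambda,\delta)$ and may change from line to line.

### 3.1 Coordinated vector scheduler

Each channel stores a variable $\vartheta_i\in[-\Theta,\Theta]$, initially zero, and uses the bias $\theta_i=\tanh\vartheta_i$. At the end of period $k$, the scheduler computes
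$$
y_k=\frac1h\ln\frac{V(x_{k+1})}{V(x_k)},\qquad Y_k=\operatorname{sat}_{[0,1]}\frac{1+y_k}{2c}, \tag{7}
$$
and updates
$$
\vartheta_i\leftarrow\operatorname{sat}_{[-\Theta,\Theta]}\Big(\vartheta_i-\frac{\gamma}{m}(Y_k-\rho)U_i\Big),\qquad U_i=\frac{N_i-\theta_i}{1-\theta_i^2}. \tag{8}
$$
The channels are coordinated only through the number $Y_k$.

Let $\mathbb E_k$ denote expectation given the past and the plant data for period $k$. Write $s=s(t_k)$ and
$$
M=\sum_i(\theta_i-zs_i)U_i .
$$
Let $\iota_k=1$ if a reversal occurs in $(t_k,t_{k+1})$, and $\iota_k=0$ otherwise.

**Lemma 1.** *Under Assumptions 1–3,*
$$
\mathbb E_k[Y_kM]\ge \mathbb E_kY_k-r-2\iota_k-KLh\sqrt m . \tag{9}
$$

**Proof.** Let $X_i=(1-s_iN_i)/2$ indicate a wrong sign, and let $p_i=\mathbb E_kX_i\in[r,1-r]$. By (2) and Assumptions 1 and 3, $(1+y_k)/(2c)$ is within $Lh/(2c)$ of an affine function
$$
\ell=-\beta+\sum_iw_iX_i,\qquad \sum_i|w_i|\le1,\qquad \ell\le1 .
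$$
If $\iota_k=0$, then $\beta\ge0$, and Assumption 2 gives $w_i\ge0$.

Put $Y^\circ=\operatorname{sat}_{[0,1]}\ell$. The summands of $M$ are independent, centered and bounded, so $\mathbb E_kM^2\le Km$. Replacing $Y_k$ by $Y^\circ$ in (9) therefore costs at most $KLh\sqrt m$.

Let $\partial_i=Y^\circ|_{X_i=1}-Y^\circ|_{X_i=0}$. It is independent of $X_i$, and $|\partial_i|\le|w_i|$. Since
$$
(\theta_i-zs_i)U_i=\frac{(p_i-r)(X_i-p_i)}{p_i(1-p_i)},
$$
one obtains
$$
\mathbb E_k[Y^\circ M]=\sum_i(p_i-r)\,\mathbb E_k\partial_i . \tag{10}
$$
This is at least $-1$, which settles the case $\iota_k=1$.

If $\iota_k=0$, then $X_i\partial_i=X_i\min\{w_i,Y^\circ\}$. Hence
$$
\sum_iX_i\partial_i\ge\min\Big\{\sum_iw_iX_i,\;Y^\circ\Big\}=Y^\circ .
$$
Taking expectations and using $\sum_i\partial_i\le1$ shows that (10) is at least $\mathbb E_kY^\circ-r$. ∎

**Theorem 1.** *Consider (1) with the scheduler (7), (8), under Assumptions 1–3, and let $\nu=(1-\delta)C/m$. There are positive constants $\kappa,K,\varepsilon_0,m_0$, depending only on $(c,\lambda,\delta)$, with the following property. If $m\ge m_0$ and $Lh\sqrt m\le\varepsilon_0$, then for every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,*
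$$
\ln\frac{V(x(t))}{V(x_0)}\le-(\lambda+\kappa)hk+Khm\Big[m+(R_k-\nu k)_++\ln\frac1\varepsilon\Big] \tag{11}
$$
*for all $k$ and all $t\in[t_k,t_{k+1}]$. In particular, (3) holds if $\limsup_k R_k/k\le\nu$ almost surely.*

**Proof.** Consider
$$
\Phi=\sum_i(\ln\cosh\vartheta_i-zs_i\vartheta_i).
$$
Each summand is convex in $\vartheta_i$ and minimal at $s_i\Theta$, so the saturation in (8) cannot increase it. On $[-\Theta,\Theta]\times\{-1,1\}$, its range has length $2z\Theta$. In particular, one reversal raises $\Phi$ by at most $2z\Theta$.

Let $Q=\sum_i(1-\theta_i^2)U_i^2$. By Taylor's formula, the update (8) raises $m\Phi/\gamma$ by at most
$$
-(Y_k-\rho)M+\frac{\gamma}{2m}(Y_k-\rho)^2Q+\frac Km . \tag{12}
$$
Put $A=1-\gamma a/2\in(1/2,1)$, and let $G_k$ be the sum of (12) and $A(Y_k-\rho)$. Telescoping and using (6) gives
$$
A\sum_{j<k}(Y_j-\rho)\le\sum_{j<k}G_j+\frac{\Gamma m}{C}(m+R_k). \tag{13}
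$$

Independence gives $\mathbb E_kQ=m$ and $\mathbb E_k|Q-m|\le K\sqrt m$. Since $Y_k\in[0,1]$,
$$
(Y_k-\rho)^2\le\rho(1-\rho)+a(Y_k-\rho).
$$
Insert these estimates, $\mathbb E_kM=0$ and Lemma 1 into $\mathbb E_kG_k$. The terms containing $\mathbb E_kY_k$ cancel by the choice of $A$, leaving
$$
\mathbb E_kG_k\le-\Gamma+2\iota_k+K\big(Lh\sqrt m+m^{-1/2}\big). \tag{14}
$$

The variable $G_k-\mathbb E_kG_k$ is bounded by $Km$ and has conditional variance at most $Km$. For a small constant $\alpha>0$, the inequality $e^u\le1+u+u^2$ on $|u|\le1$ yields
$$
\mathbb E_k\exp\Big(\frac\alpha m(G_k-\mathbb E_kG_k)\Big)\le\exp\frac{K\alpha^2}{m}.
$$
By the maximal inequality for nonnegative supermartingales, with probability at least $1-\varepsilon$,
$$
\sum_{j<k}(G_j-\mathbb E_jG_j)\le K\alpha k+\frac m\alpha\ln\frac1\varepsilon\qquad\text{for all }k. \tag{15}
$$

Combine (13)–(15), using $\sum_{j<k}\iota_j\le R_k\le\nu k+(R_k-\nu k)_+$. The coefficient of $k$ is at most
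$$
-\delta\Gamma+K\big(\alpha+\varepsilon_0+m_0^{-1/2}\big),
$$
which is below $-\delta\Gamma/2$ for suitable $\alpha,\varepsilon_0,m_0$.

Finally, $\ell\le1$ and (6) give $y_j+\lambda\le2c(Y_j-\rho)+Lh$. Within a period, $\ln V$ grows by at most $2ch+Lh^2$. Decreasing $\varepsilon_0$ if necessary gives (11). Letting $\varepsilon\to0$ gives the last assertion. ∎

With constant signs, the logarithmic overshoot is thus $O(hm^2)$. The next result drops Assumption 2 and the lower bound on $m$, at the cost of the constant.

**Proposition 1.** *Suppose only Assumptions 1 and 3. Replace $[0,1]$ by $[-3,1]$ in (7), and $\gamma$ by $\gamma'=\Gamma r^2/2$ in (8). There are positive constants $C_0,\kappa,K,\varepsilon_0$, depending only on $(c,\lambda)$, such that the conclusions of Theorem 1 hold with $\nu=C_0/m$ for every $m\ge1$, provided $Lh\sqrt m\le\varepsilon_0$.*

**Proof.** Identity (10) and its lower bound $-1$ still hold for $Y^\circ=\operatorname{sat}_{[-3,1]}\ell$. Suppose $\iota_k=0$. If $\beta\le2$, the saturation is inactive and (10) equals $\sum_i(p_i-r)w_i\ge\mathbb E_kY^\circ-r$. If $\beta>2$, then $Y^\circ\le-1$, and the same bound follows. Thus (9) remains valid.

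Since $|U_i|\le1/(2r)$, $|Y_k-\rho|\le4$ and $(\ln\cosh)''\le1$, the update raises $m\Phi/\gamma'$ by at most $-(Y_k-\rho)M+\Gamma$. Use this in place of (12), with $A=1$. Then (14) holds without the term $m^{-1/2}$, and the factor $\Gamma m/C$ in (13) becomes $2z\Theta m/\gamma'$. Choose $C_0$ with $(2z\Theta/\gamma'+2)C_0=\Gamma/2$ and conclude as before. ∎

The trapping property of [7] can be added without lowering the tolerable rate.

**Corollary 1.** *In the setting of Theorem 1 or Proposition 1, alternate two phases. A search phase runs the scheduler for $n_0$ periods. A hold phase freezes $\vartheta$ and keeps the last pattern until a period ends with $y_k>-1+Lh$.*

*For a sufficiently large constant $n_0$, the conclusions remain valid with the same $\nu$ and adjusted constants. A correct held pattern is kept as long as $s$ is constant, and the loop is then exactly nominal. If there are finitely many reversals, switching stops almost surely, and thereafter $V(x_{k+1})\le e^{-h+Lh^2}V(x_k)$.*

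**Proof.** In a hold period, set $G_k=A(Y_k-\rho)$. If the period passes the test, then
$$
G_k\le-A\rho+KLh\le-\Gamma+KLh .
$$
Otherwise $G_k\le1$, and this occurs in at most $k/n_0$ of the first $k$ periods. The coefficient of $k$ in the preceding proofs therefore increases by at most $2/n_0$.

A correct pattern passes the test in every period without reversals. Each search phase ends with a correct draw with conditional probability at least $r^m$. By the conditional Borel–Cantelli lemma, infinitely many search phases would include one ending correctly after the last reversal. The following hold phase would never end, a contradiction. ∎

The final pattern need not equal $s$, and no polynomial bound on the stopping time is claimed. The bound (11) holds throughout.

### 3.2 Converse for vector schedulers

**Theorem 2.** *Let $\nu=(1+\delta)C/m$. There are positive constants $\kappa,K,m_0$, depending only on $(c,\lambda,\delta)$, with the following property. Take $n=1$, $V=W=x^2$ and $q_i=-x$. For every $m\ge m_0$, every $h>0$ and every vector scheduler, some reactive linear plant satisfies Assumptions 1–3 with $L=0$, has $R_k\le Km+\nu k$ for all $k$, and gives*
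$$
\liminf_{k\to\infty}\frac1{hk}\ln V(x_k)\ge-\lambda+\kappa\qquad\text{almost surely.}
$$

In each period, the plant selects a hidden index $I\in\{0,1,\dots,m\}$ and evolves as
$$
\dot x=\tfrac12\big((c-1)x+c\,s_Iu_I\big)\quad\text{if }I\ge1,\qquad \dot x=-\tfrac12x\quad\text{if }I=0. \tag{16}
$$
Here $\chi_0=-W$, the selected channel (if any) has $\chi_I=cW$, and the other $\chi_i$ vanish. The assumptions hold with $L=0$. The trajectory reveals only the bit
$$
Y=\mathbf 1\{I\ge1,\ N_I\ne s_I\},
$$
and $y+\lambda=2c(Y-\rho)$. The plant must therefore keep the average of $Y$ above $\rho$.

Channel $i$ will be selected with probability close to $\omega_i^{s_i}/m$. The next lemma chooses the weights $\omega_i^\pm$. In it, $\mu_i$ plays the role of the posterior mean of $s_i$, and $\xi_i$ measures how strongly $Y$ depends on $s_i$.

**Lemma 2.** *There are constants $B>0$, $\mu_*\in(0,1)$ and $\rho<d<d_1<1/2$ such that*
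$$
C_1:=\frac{B^2z}{16\,d(1-d)\,\mu_*\operatorname{artanh}(z\mu_*)}<(1+\delta)C, \tag{17}
$$
*and the following holds. Let $\varpi$ be the probability measure on $[-\mu_*,\mu_*]$ with density proportional to $1/(1-z^2\mu^2)$. It has a weak neighborhood $\mathcal U$ such that, for any $m$, any $\theta\in[-1,1]^m$ and any $\mu_1,\dots,\mu_m$ with empirical measure in $\mathcal U$, there are weights $0\le\omega_i^\pm\le K$ satisfying*
$$
\frac1m\sum_i\mathbb E\Big[\omega_i^{s_i}\frac{1-s_i\theta_i}{2}\Big]=d,\qquad \frac1m\sum_i\mathbb E\,\omega_i^{s_i}\le\frac d{d_1}, \tag{18}
$$
$$
(1-\theta_i^2)\xi_i^2\le B^2(1-z^2\mu_i^2),\qquad \xi_i:=\tfrac12(1-\mu_i^2)(\omega_i^++\omega_i^-). \tag{19}
$$
*In (18), $s_i$ is a random sign with mean $\mu_i$.*

**Proof.** For $\zeta\in[0,1]$, define
$$
F(\zeta)=\frac{1-\zeta}{2}+\frac{B\zeta}{2}\int\sqrt{\frac{1-z^2\mu^2}{1-\zeta^2\mu^2}}\;d\varpi(\mu). \tag{20}
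$$
First take $\mu_*=1$ and $B=1-a/z$. The derivative of $\zeta(1-\zeta^2\mu^2)^{-1/2}$ is $(1-\zeta^2\mu^2)^{-3/2}$, so $F$ is convex. Moreover $F(z)=\rho$, and (5) gives
$$
F'(z)=-\frac12+\frac B2\int\frac{d\varpi}{1-z^2\mu^2}
=-\frac12+\frac B2\Big(\frac12+\frac{z}{2(1-z^2)\Theta}\Big)=0 .
$$
Thus $F\ge\rho$. For these parameters and $d=\rho$, one has $C_1=C$.

Increase $B$ slightly. Since $F(0)=1/2$, this gives $\min F>\rho$. Then decrease $\mu_*$ slightly. The function $F$ changes uniformly little, because the integrand in (20) is dominated by $(1-\mu^2)^{-1/2}$. Choose $\rho<d<d_1<\min F$. If the changes are small, (17) holds. Since now $\mu_*<1$, the integrands are equicontinuous. Hence $\min F>d_1$ persists when $\varpi$ is replaced by any measure in some weak neighborhood $\mathcal U$.

Given $\mu$ and $\theta$, put
$$
b(\theta_i)=\max\{1-\theta_i^2,\,1-\mu_*^2\},\qquad \bar\xi_i=B\sqrt{\frac{1-z^2\mu_i^2}{b(\theta_i)}} .
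$$
Maximize the first average in (18) over $\omega\ge0$, subject to $\xi_i\le\bar\xi_i$ and to the second average being at most one. These constraints imply (19) and $\omega_i^\pm\le K$. By linear programming duality, with multiplier $(1-\zeta)/2$ for the last constraint, the optimal value is
$$
\min_{\zeta\le1}\Big[\frac{1-\zeta}{2}+\frac1{2m}\sum_i\bar\xi_i\max\Big\{0,\frac{\zeta-\theta_i}{1-\mu_i},\frac{\zeta+\theta_i}{1+\mu_i}\Big\}\Big]. \tag{21}
$$

For $\zeta<0$, the bracket exceeds $1/2$. For $\zeta\in[0,1]$, consider
$$
\frac{\zeta-\theta_i}{(1-\mu_i)\sqrt{b(\theta_i)}}\qquad\text{and}\qquad\frac{\zeta+\theta_i}{(1+\mu_i)\sqrt{b(\theta_i)}} .
$$
The first decreases in $\theta_i$ and the second increases. Both equal $\zeta/\sqrt{1-\zeta^2\mu_i^2}$ at $\theta_i=\zeta\mu_i$, so their maximum is never smaller than this number. The bracket in (21) is therefore at least (20) evaluated at the empirical measure.

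Hence the optimal value is at least $d_1$. Scaling down the least-norm optimizer gives (18). ∎

**Proof of Theorem 2.** Divide time into epochs of $T=\tau m^2$ periods, where the integer $\tau$ is chosen in Step 3. Fix an epoch and condition on its past. All estimates below are uniform in this past and in the scheduler.

*Step 1: construction.* At the start of the epoch, draw $\mu_1,\dots,\mu_m$ independently from $\varpi$, and then independent signs $s_i$ with means $\mu_i$. This uses at most $m$ reversals.

In each period, the plant computes the scheduler's bias $\theta$ from the past. It takes $\omega$ from Lemma 2 if the empirical measure of $\mu$ lies in $\mathcal U$, and $\omega=0$ otherwise. Define
$$
D(\mu)=\frac{B^2(1-z^2\mu^2)}{4d(1-d)},\qquad e_i=\Big(D(\mu_i)-\frac{(1-\theta_i^2)\xi_i^2}{4d(1-d)}\Big)^{1/2},
$$
$$
J=\frac1m\sum_i\omega_i^{s_i}\frac{1-s_i\theta_i}{2},\qquad \Omega=\frac1m\sum_i\omega_i^{s_i}.
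$$
The numbers $e_i$ are real by (19). Call the period *regular* if the empirical measure lies in $\mathcal U$, $J\ge d/2$ and $d\,\Omega\le J$.

In a regular period, the plant selects $I=i$ with probability $d\,\omega_i^{s_i}/(mJ)$, and $I=0$ with the remaining probability. It also draws independent auxiliary signs $Z_i$ with means $s_ie_i/(m(1-\mu_i^2))$. Their purpose is to make $\mu_i$ diffuse at a rate that does not depend on the scheduler.

Let $\mathbb P_0$ be the law under which $Y,N_i,Z_i$ are all independent, with means $d,\theta_i,0$. For $s=\pm1$, put
$$
\tilde Y=\frac{Y-d}{d(1-d)},\qquad v_i(s)=-\frac{\omega_i^s\,s\,(N_i-\theta_i)}{2m},\qquad \psi_i(s)=1+\frac{s\,e_iZ_i}{m(1-\mu_i^2)} .
$$
Given $N$, the probability that $Y=1$ is $d+(d/J)\sum_iv_i(s_i)$. So the *actual* density of $(Y,N,Z)$ with respect to $\mathbb P_0$ is
$$
\Big(1+\frac dJ\tilde Y\sum_iv_i(s_i)\Big)\prod_i\psi_i(s_i). \tag{22}
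$$
It will be compared with the *ideal* density
$$
\prod_i\Lambda_i(s_i),\qquad \Lambda_i(s)=\big(1+\tilde Yv_i(s)\big)\psi_i(s). \tag{23}
$$
For large $m$, (23) is a probability density in every period, regular or not. Indeed, given $Y$, its factors are positive and independent under $\mathbb P_0$, with mean one.

At the end of the period, set
$$
\mu_i^+=\frac{\mathbb E_{\mu_i}[s\Lambda_i(s)]}{\mathbb E_{\mu_i}[\Lambda_i(s)]},\qquad \mu_i'=\operatorname{sat}_{[-\mu_*,\mu_*]}\mu_i^+ , \tag{24}
$$
where $\mathbb E_{\mu_i}$ averages over a sign $s$ with mean $\mu_i$. If the saturation is active, reverse $s_i$ independently with probability
$$
\frac12\Big(1-\frac{\mu_i'}{\mu_i^+}\Big)\le\frac{|\mu_i^+-\mu_i'|}{2\mu_*}. \tag{25}
$$
Then replace $\mu_i$ by $\mu_i'$.

Let $\mathbb Q$ be the law of the process $(s,\mu,Y,N,Z)$ when (23) is used in all periods. Let $\mathbb P$ be its law when (22) is used in regular periods and (23) in the others. Call the epoch *successful* if all its periods are regular, it uses at most $\nu T$ reversals, and its average of $Y$ is at least $(d+\rho)/2$.

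*Step 2: the ideal process is a reflected diffusion.* Let $\mathcal G_k$ be generated by the initial $\mu$ and by $(Y,N,Z)$ in the first $k$ periods. Under $\mathbb Q$ and given $\mathcal G_k$, the signs $s_i$ are independent with means $\mu_i$. This follows by induction: (24) is Bayes' rule for the product likelihood (23), and (25) changes the mean from $\mu_i^+$ to $\mu_i'$.

Under $\mathbb Q$, the bit $Y$ has mean $d$ and is independent of the past. Given $\mathcal G_k$ and $Y$, the increments $\Delta_i=\mu_i^+-\mu_i$ are independent and centered. Expanding (24) gives
$$
\Delta_i=\frac1m\Big(e_iZ_i-\tfrac12\tilde Y(N_i-\theta_i)\xi_i\Big)+O(m^{-2}).
$$
The conditional law of $(Y,N_i,Z_i)$ has density $1+O(1/m)$ with respect to $\mathbb P_0$. The definition of $e_i$ therefore gives
$$
\mathbb E_{\mathbb Q}[\Delta_i^2\mid\mathcal G_k]=\frac{D(\mu_i)}{m^2}+O(m^{-3}).
$$

For a smooth function $\varphi$ on $[-1,1]$, write $\langle\varphi\rangle_k=m^{-1}\sum_i\varphi(\mu_i)$ at the start of period $k$. Taylor's formula gives
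$$
\langle\varphi\rangle_k=\langle\varphi\rangle_0+\frac1{m^2}\sum_{j<k}\Big\langle\tfrac12D\varphi''\Big\rangle_j-\frac1m\sum_{j<k}\sum_i\big[\varphi(\mu_{j,i}^+)-\varphi(\mu_{j,i}')\big]+\mathcal E_k . \tag{26}
$$
The error $\mathcal E_k$ consists of a drift of $O(m^{-3})$ per period and a martingale. Since the $\Delta_i$ are uncorrelated, each martingale increment has variance $O(m^{-3})$. By Doob's inequality, $\max_{k\le T}|\mathcal E_k|=O(m^{-1/2})$ in $L^2$ for fixed $\tau$.

*Step 3: the ideal epoch succeeds.* Let $\Upsilon=\sum_{j<T}\sum_i|\mu_{j,i}^+-\mu_{j,i}'|$. Apply (26) to an even function with $\varphi''=1/(1-z^2\mu^2)$. Then $D\varphi''$ is constant, and convexity gives
$$
\frac{\operatorname{artanh}(z\mu_*)}{z}\,\frac{\Upsilon}{m}\le\frac{\tau B^2}{8d(1-d)}+\operatorname{osc}\varphi+\mathcal E_T .
$$
In particular, $\mathbb E_{\mathbb Q}\Upsilon=O(m)$.

The probabilities (25) sum to at most $\Upsilon/(2\mu_*)$. The number of reversals differs from their sum by a martingale of variance $O(m)$. With probability tending to one, the epoch thus uses at most $m(\tau C_1+K_1)$ reversals, including the initial ones, where $K_1$ does not depend on $\tau$. By (17), $\tau$ can be fixed so that this is at most $\nu T$.

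Next consider the regular Sturm–Liouville problem
$$
\tfrac12D\varphi''=-\sigma\varphi,\qquad \varphi'(\pm\mu_*)=0 .
$$
Every $C^2$ function satisfying these boundary conditions has a uniformly convergent eigenfunction expansion [18, Ch. 7]. Hence the eigenfunctions span a dense subspace of the continuous functions on $[-\mu_*,\mu_*]$. They extend smoothly to $[-1,1]$. The nonconstant ones have $\varpi$-mean zero, because $\varpi$ has density proportional to $1/D$.

For a nonconstant eigenfunction, $\langle\varphi\rangle_0\to0$ in probability. The boundary conditions and $|\mu_i^+-\mu_i'|=O(1/m)$ make the double-sum term in (26) of order $\Upsilon/m^2$. Gronwall's inequality then gives $\max_{k\le T}|\langle\varphi\rangle_k|\to0$ in probability. By density, the empirical measure stays in $\mathcal U$ throughout the epoch with probability tending to one.

Given $\mathcal G_k$, both $J$ and $\Omega$ are averages of independent bounded variables. When the empirical measure lies in $\mathcal U$, (18) and Hoeffding's inequality show that the period is irregular with probability at most $Ke^{-m/K}$. A union bound over the $T$ periods and the law of large numbers for $Y$ now give
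$$
\mathbb Q(\text{failure})\to0\qquad(m\to\infty). \tag{27}
$$

*Step 4: transfer to the actual process.* Let $H_k$ be the relative entropy of $\mathbb P$ with respect to $\mathbb Q$ on the history up to the start of period $k$. Then $H_0=0$, and only regular periods contribute to its growth.

The factors $\psi_i$ are common to (22) and (23), and $\prod_i(1+\tilde Yv_i)\ge1/K$, where $v_i=v_i(s_i)$. Bounding relative entropy by chi-square divergence, a regular period contributes at most
$$
K\,\mathbb E_{\mathbb P_0}\Big(\prod_i(1+\tilde Yv_i)-1-\frac dJ\tilde Y\sum_iv_i\Big)^2\le\frac K{m^2}+\frac Km(J-d)^2 . \tag{28}
$$
The last inequality follows by expanding the product. Distinct products of the $v_i$ are orthogonal under $\mathbb P_0$, and $\sum_i\mathbb E_{\mathbb P_0}v_i^2\le K/m$.

Recall the entropy inequality: for any bounded function $X$ of this history,
$$
\mathbb E_{\mathbb P}X\le H_k+\ln\mathbb E_{\mathbb Q}e^{X}. \tag{29}
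$$
Take $X=m(J-d)^2/K$ when the empirical measure lies in $\mathcal U$, and $X=0$ otherwise. For large enough $K$, Hoeffding's inequality gives $\mathbb E_{\mathbb Q}e^X\le2$. The chain rule for relative entropy, (28) and (29) yield
$$
H_{k+1}\le H_k+\frac{K(1+H_k)}{m^2}.
$$
Hence $H_T\le e^{K\tau}$, uniformly in $m$. Applying (29) to a multiple of the indicator of failure, and using (27), gives
$$
\mathbb P(\text{failure})\le\frac{H_T+\ln2}{\ln\big(1/\mathbb Q(\text{failure})\big)}\to0 .
$$

*Step 5: conclusion.* Let the plant (16) follow Step 1 until a period is irregular or the prescribed reversals would exceed $\nu T$ in the epoch. From then until the epoch ends, it freezes $s$ and selects $I=0$. This plant is admissible, and
$$
R_k\le\nu k+\nu T\le\nu k+Km .
$$
Its law agrees with $\mathbb P$ up to the interruption. For large $m$, the average of $Y$ over each epoch therefore has conditional mean at least $(d+3\rho)/4>\rho$. The strong law for bounded martingale differences and $y+\lambda=2c(Y-\rho)$ prove the theorem with $\kappa=c(d-\rho)/2$. ∎

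### 3.3 Comparison between the two bounds

Let $\nu_m^*$ be the supremum of the rates $\nu$ for which one vector scheduler achieves (3) for all reactive plants satisfying Assumptions 1–3 and $\limsup_kR_k/k\le\nu$.

**Corollary 2.** *If $m\to\infty$ with $c,\lambda$ fixed and $Lh\sqrt m\to0$, then $m\,\nu_m^*\to C$.*

**Proof.** For every $\delta$, Theorems 1 and 2 give $(1-\delta)C\le m\nu_m^*\le(1+\delta)C$ for all large $m$. ∎

With periodic sampling, the critical sampling frequency is thus asymptotic to $m/C$ times the total reversal frequency.

**Remark 2.** For $\lambda=0$, formula (4) gives $C\to1/4$ as $c\downarrow1$, and $C\sim1/(4c\ln c)$ as $c\to\infty$. If $c+Lh<1$, fair coins give $\mathbb E_ky_k\le c-1+Lh<0$ and tolerate every reversal rate. For $L=0$, the capacity $\lim_m m\nu_m^*$ therefore jumps from infinity to $1/4$ as $c$ crosses one.

Theorem 2 uses independent coins, unknown input vectors and a reactive plant. None of these is responsible for the order $1/m$. The following argument is the standard coordinatewise testing bound, as in [10].

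**Proposition 2.** *Let $m\ge1$, $n=1$, $V=W=x^2$, $q_i=-x$, and let $g_i=c/(2m)$ be known. For every randomized causal scheduler that switches at the sampling instants, some fixed linear time-varying plant satisfies Assumptions 1–3 with $L=0$, has $R_k\le64\pi^2k/(a^4m)$, and violates (3). For $\lambda=0$, some such plant with constant signs has $\mathbb E\sup_k\ln(V(x_k)/V(x_0))\ge hm^2/K$.*

**Proof.** On period $k$, take $f=\frac12(c-1-\eta_k)x$. The $\eta_k$ are independent, with density $\frac{2}{ca}\sin^2\frac{\pi\eta}{ca}$ on $[0,ca]$. Redraw $s$ uniformly every $T=\lceil(a^2m/8\pi)^2\rceil$ periods. The assumptions and the bound on $R_k$ hold, and
$$
y_k+\lambda=ca-\eta_k-\frac cm\sum_is_iN_i .
$$

Changing one sign shifts $y_k$ by $2c/m$. The derivative of the square root of the density has $L^2$ norm $\pi/(ca)$. So the two laws of one observation have Hellinger affinity at least $1-2\pi^2/(am)^2$.

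Fix the scheduler's coins, the earlier epochs and the other signs. After $j$ periods of the epoch, the affinity is at least $1-2\pi^2j/(am)^2$, and the total variation distance is at most $2\pi\sqrt j/(am)$. For $j<T$, this gives $\mathbb E[s_iN_i]\le a/4$. Since $\mathbb E\eta_k=ca/2$, it follows that $\mathbb E(y_k+\lambda)\ge ca/4$, conditionally on the earlier epochs.

By the martingale strong law, the inequality in (3) fails almost surely. Fubini's theorem allows the sequences $\eta_k$ and $s$ to be fixed. Averaging over the first epoch gives the last assertion. ∎

Propositions 1 and 2 show that, under Assumptions 1 and 3 and for sufficiently small $Lh\sqrt m$, the critical rate for arbitrary sampled schedulers is of order $1/m$. They also show that the logarithmic overshoot $O(hm^2)$ has the optimal order for stabilization.

## 4. Numerical illustration

Table 1 evaluates (4) for $\lambda=0$. Its entries are rounded values of the formula, not simulation results.

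**Table 1.** Scheduler parameters and capacity.

| $c$ | $a$ | $z$ | $\gamma$ | $C$ |
|---|---|---|---|---|
| 1.25 | 0.2 | 0.74 | 1.1 | 0.108 |
| 2 | 0.5 | 0.91 | 1.1 | 0.0403 |
| 5 | 0.8 | 0.978 | 1.0 | 0.0100 |
| 10 | 0.9 | 0.991 | 1.0 | 0.0041 |

As an example, consider $\dot x=A_0(t)x+\operatorname{diag}(s(t))u$ in $\mathbb R^m$, with $A_0$ bounded and $A_0+A_0^\top\preceq I$. For $q=-x$ and $V=W=\|x\|^2$, one has $\chi_0\le-W$ and $\chi_i=2x_i^2$. Assumptions 1–3 hold with $c=2$ for small $h$.

For $m=50$, the leading-order rate $C/m$ is one reversal in about 1240 periods. A full cycle through the sign patterns has about $10^{15}$ entries. This comparison is indicative only, since $m_0$ has not been quantified. The threshold is also a worst-case value, and a particular plant may tolerate more.

## 5. Conclusions

For vector schedulers and reactive plants with dissipative channels and regular dynamics, the critical reversal rate is asymptotic to $C/m$, with $C$ given by (4). A scheduler with one bounded variable per channel attains it, and more memory or computation cannot improve the constant within this class. Under the additional regularity assumption, Proposition 1 and Corollary 1 also provide a coordinated scheduler of linear complexity, as sought in [7], with no reachability condition and no overflow.

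The order $1/m$ is optimal for all sampled schedulers. The exact constant remains open for secretly correlated coins, for non-reactive plants, for known input vectors, and for channels that are not individually dissipative.

## References

[1] R. D. Nussbaum. Some remarks on a conjecture in parameter adaptive control. *Systems & Control Letters*, 3(5), 1983.

[2] Z. Chen. Nussbaum functions in adaptive control with time-varying unknown control coefficients. *Automatica*, 102, 2019.

[3] T. R. Oliveira, A. J. Peixoto, and L. Hsu. Sliding mode control of uncertain multivariable nonlinear systems with unknown control direction via switching and monitoring function. *IEEE Trans. Automatic Control*, 55(4), 2010.

[4] C. Huang and C. Yu. Tuning function design for nonlinear adaptive control systems with multiple unknown control directions. *Automatica*, 89:259–265, 2018.

[5] A. Scheinker and M. Krstić. Minimum-seeking for CLFs: universal semiglobally stabilizing feedback under unknown control directions. *IEEE Trans. Automatic Control*, 58(5), 2013.

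[6] F. Mazenc, M. Malisoff, and E. Fridman. Extremum seeking for linear time-varying systems with unknown control directions. arXiv:2408.13344, 2024.

[7] D. Gutiérrez-Oribio and I. Stefanou. Modular sign compensation for MIMO systems with unknown control direction: an exact nominal recovery approach. arXiv:2607.14839, 2026.

[8] Y. Li, J. A. Preiss, N. Li, Y. Lin, A. Wierman, and J. Shamma. Online switching control with stability and regret guarantees. arXiv:2301.08445, 2023.

[9] H. Sun and A. Jadbabaie. Finite-time analysis of supervisory switching control via graph-structured model evaluation. arXiv:2611.36397, 2026.

[10] V. Dani, T. P. Hayes, and S. M. Kakade. The price of bandit information for online optimization. *Advances in Neural Information Processing Systems 20*, 2008.

[11] S. Bubeck, N. Cesa-Bianchi, and S. M. Kakade. Towards minimax policies for online linear optimization with bandit feedback. arXiv:1202.3079, 2012.

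[12] H. Luo, M. Zhang, P. Zhao, and Z.-H. Zhou. Corralling a larger band of bandits: a case study on switching regret for linear bandits. arXiv:2202.06151, 2022.

[13] L.-L. Xie and L. Guo. How much uncertainty can be dealt with by feedback? *IEEE Trans. Automatic Control*, 45(12), 2000.

[14] F. Xue and L. Guo. Necessary and sufficient conditions for adaptive stabilizability of jump linear systems. *Communications in Information and Systems*, 1(2), 2001.

[15] R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8, 1992.

[16] M. Herbster and M. K. Warmuth. Tracking the best linear predictor. *Journal of Machine Learning Research*, 1, 2001.

[17] H.-T. Yau. Relative entropy and hydrodynamics of Ginzburg–Landau models. *Letters in Mathematical Physics*, 22, 1991.

[18] E. A. Coddington and N. Levinson. *Theory of Ordinary Differential Equations*. McGraw-Hill, 1955.
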